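\documentclass[preprint,1p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\col}{col}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Oo}{\mathbb{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bU}{\mathbb{U}}
\newcommand{\bV}{\mathbb{V}}
\newcommand{\bM}{\mathbb{M}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bS}{\mathbb{S}}

\begin{document}
\begin{frontmatter}

\title{Matrix-Multiplier LMIs for Discrete-time Nonlinear Observers: A Proof by Substitution and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns the two Linear Matrix Inequality (LMI) conditions proposed by Mohite for $\mathcal{H}_\infty$ observers of discrete-time Lipschitz systems. We evaluate each LMI at one vector built from the error trajectory. For the Linear Parameter Varying (LPV) condition the multipliers cancel, and the value is exactly the quantity in the dissipation inequality. This proves the LPV theorem at full strength, without Young's inequality or Schur complements. The other theorem, which uses a single LMI, is false as stated, and we give a scalar counterexample. The same substitution proves it under an added sign condition on the multipliers. That condition is automatic if, in each of the two nonlinearities, the argument matrices are nonnegative multiples of one matrix. For all other argument matrices and all positive slope bounds, there is a system for which the single LMI accepts a divergent observer.
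\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

An observer reconstructs the unmeasured states of a plant from its inputs and outputs. When the plant has Lipschitz nonlinearities, the observer gain is often computed from an LMI, and one must then prove that every solution of the LMI gives a convergent estimate.

Many such conditions are available. Circle-criterion designs appear in~\cite{AK} and, in discrete time, in~\cite{Ibrir}. The reformulated Lipschitz property of~\cite{ZB} turns the error dynamics into an LPV system. It was combined with a variant of Young's inequality in~\cite{Z17,CD}, and larger matrix multipliers were introduced in~\cite{M23,M24}. In this line, Mohite~\cite{Mohite} states two theorems for discrete-time systems with nonlinear outputs. Their proofs expand and factor the Lyapunov difference, take a Schur complement, apply a Young inequality to each nonlinearity, and take a second Schur complement. We know of no other proof of these theorems, and of no earlier correction.

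We replace this chain by one substitution, with the following results.
\begin{enumerate}[a)]
\item The LPV condition~\cite[Theorem~2]{Mohite} is proved in full (Theorem~\ref{thm:2}). The LMI may even be non-strict and the multipliers singular.
\item The single-LMI condition~\cite[Theorem~1]{Mohite} cannot be proved as stated, because it is false (Section~\ref{sec:ex}). We prove it under an added sign condition (Theorem~\ref{thm:1}). For positive slope bounds, we also determine exactly the argument matrices for which feasibility of the LMI alone always suffices (Proposition~\ref{prop:sharp}).
\end{enumerate}

The viewpoint has clear precedents. Keeping the next state as a coordinate of a quadratic form is the idea behind the Finsler-lemma approach of de Oliveira and Skelton~\cite{OS}; see~\cite{BB} for a recent use of that approach in observer design. Using increments of the nonlinearity as coordinates is customary for the circle criterion~\cite{AK,Ibrir}. Our simplification lies in the choice of a vector at which the multipliers of the LPV condition cancel. Neither Finsler's lemma nor any lemma of~\cite{Mohite} is needed.

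Section~\ref{sec:pre} fixes the notation and Section~\ref{sec:prob} states the problem. Both theorems are proved in Section~\ref{sec:main}. Sections~\ref{sec:com} and~\ref{sec:ex}, on which these proofs do not depend, treat special cases and show why the correction is needed. Section~\ref{sec:con} concludes.

\section{Nomenclature and Prerequisites}\label{sec:pre}

\subsection{Notations}

We write $\|v\|$ for the Euclidean norm, $\|v\|_Z^2=v^\top Zv$, and $\|e\|_{\mathcal L_2}^2=\sum_{k\ge0}\|e_k\|^2$. The identity and zero matrices are $\I$ and $\Oo$, and $\star$ marks a block determined by symmetry. Inequalities between symmetric matrices are meant in the sense of quadratic forms. The symbol $\col(\cdot)$ stacks its arguments vertically, with double indices in lexicographic order.

A symmetric matrix partitioned into square blocks of equal size is an \emph{admissible multiplier} if it is positive definite and each block is symmetric and positive semidefinite. This is the class defined in~\cite[(33)--(34)]{Mohite}. A family of matrices is \emph{aligned} if all its members are nonnegative multiples of one matrix.

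\subsection{Preliminaries}

The only tool is the classical dissipation argument~\cite{Willems}.

\begin{lem}\label{lem:diss}
Let $P>0$ and $\mu>0$. Suppose that sequences $e$ and $\omega$ satisfy
\begin{equation}\label{eq:W}
\mathcal W_k\triangleq\|e_{k+1}\|_P^2-\|e_k\|_P^2+\|e_k\|^2-\mu\|\omega_k\|^2\le0\qquad(k\ge0).
\end{equation}
Then, with $\nu=\lambda_{\max}(P)$,
\begin{equation}\label{eq:Hinf}
\|e\|_{\mathcal L_2}^2\le\mu\|\omega\|_{\mathcal L_2}^2+\nu\|e_0\|^2 .
\end{equation}
If $\omega=0$, then $\|e_k\|_P$ is nonincreasing and tends to zero.
\end{lem}

\begin{proof}
Sum~\eqref{eq:W} over $k<N$, discard $\|e_N\|_P^2\ge0$, and let $N\to\infty$. If $\omega=0$, then \eqref{eq:W} gives monotonicity and \eqref{eq:Hinf} gives $e_k\to0$.
\end{proof}

\section{Problem statement}\label{sec:prob}

As in~\cite{Mohite}, the plant and the observer are
\begin{equation}\label{eq:sys}
\begin{aligned}
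x_{k+1}&=Ax_k+Gf(x_k)+B_1u_k+E\omega_k,\\
y_k&=Cx_k+Fg(x_k)+B_2u_k+D\omega_k,\\
\hat x_{k+1}&=A\hat x_k+Gf(\hat x_k)+B_1u_k+L\big(y_k-C\hat x_k-Fg(\hat x_k)-B_2u_k\big),
\end{aligned}
\end{equation}
with state $x_k\in\R^n$, output $y_k\in\R^p$, input $u_k\in\R^s$ and square-summable disturbance $\omega_k\in\R^q$. The nonlinearities are
\[
f(x)=\col\big(f_i(F_ix)\big)_{i=1}^m,\qquad g(x)=\col\big(g_i(G_ix)\big)_{i=1}^r,
\]
with \emph{argument matrices} $F_i\in\R^{\bar n\times n}$ and $G_i\in\R^{\bar p\times n}$. (In~\cite{Mohite}, $F_i$ is also written $H_i$.) The difference quotients of $f_i$ and $g_i$ in their $j$th variable lie in $[0,f_{b_{ij}}]$ and $[0,g_{b_{ij}}]$, respectively. Any globally Lipschitz $f_i$ and $g_i$ take this form after linear terms are moved into $A$ and $C$.

Let $e_k=x_k-\hat x_k$. Changing one variable at a time, as in~\cite{ZB}, gives
\[
f_i(F_ix_k)-f_i(F_i\hat x_k)=\sum_jf_{ij}\,(F_ie_k)_j
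\]
and the analogous formula for $g_i$. The \emph{slopes} $f_{ij}$ and $g_{ij}$ depend on $k$ and lie in the box
\begin{equation}\label{eq:box}
0\le f_{ij}\le f_{b_{ij}},\qquad 0\le g_{ij}\le g_{b_{ij}} .
\end{equation}
Let $\mathcal H_{ij}\in\R^{m\times\bar n}$ and $\mathcal G_{ij}\in\R^{r\times\bar p}$ have a one in position $(i,j)$ and zeros elsewhere. Then
\begin{equation}\label{eq:err}
e_{k+1}=\Big(A-LC+\sum_{i,j}f_{ij}G\mathcal H_{ij}F_i-\sum_{i,j}g_{ij}LF\mathcal G_{ij}G_i\Big)e_k+(E-LD)\omega_k .
\end{equation}
The aim is a gain $L$ that makes~\eqref{eq:err} \emph{$\mathcal H_\infty$ asymptotically stable}: asymptotically stable for $\omega=0$, and satisfying~\eqref{eq:Hinf} for every $\omega$. By Lemma~\ref{lem:diss}, it suffices to show that $\mathcal W_k\le0$.

\section{Main result}\label{sec:main}

This section treats both LMI conditions by means of one identity. Let $P>0$, $R\in\R^{p\times n}$ and $\mu>0$, and put $L=P^{-1}R^\top$. The LMIs are assembled from
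\[
\Sigma=\begin{bmatrix}\I-P&\Oo&A^\top P-C^\top R\\ \star&-\mu\I&E^\top P-D^\top R\\ \star&\star&-P\end{bmatrix}
\]
and
\begin{align*}
\bU&=\col\big(\begin{bmatrix}\Oo&\Oo&\mathcal H_{ij}^\top G^\top P\end{bmatrix}\big),&
\bV&=\col\big(f_{ij}\begin{bmatrix}F_i&\Oo&\Oo\end{bmatrix}\big),\\
\bM&=\col\big(\begin{bmatrix}\Oo&\Oo&-\mathcal G_{ij}^\top F^\top R\end{bmatrix}\big),&
\bN&=\col\big(g_{ij}\begin{bmatrix}G_i&\Oo&\Oo\end{bmatrix}\big).
\end{align*}
Let $\bar\bV$ and $\bar\bN$ be the values of $\bV$ and $\bN$ when every slope equals its upper bound. In~\cite{Mohite}, the matrices $\bV,\bN,\bar\bV,\bar\bN$ are written $\mathbb H\Phi,\mathbb G\Psi,\mathbb H\Phi_m,\mathbb G\Psi_m$. The multipliers $\bZ$ and $\bS$ have blocks $Z_{ij,i'j'}$ of order $\bar n$ and $S_{ij,i'j'}$ of order $\bar p$.

Fix a trajectory of~\eqref{eq:err} and a time $k$. With the slopes at that time, set
\[
\xi=\col(e_k,\omega_k,e_{k+1}),\qquad v=\bV\xi,\qquad w=\bN\xi .
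\]
Then
\begin{equation}\label{eq:key}
\xi^\top\Sigma\xi+2v^\top\bU\xi+2w^\top\bM\xi=\mathcal W_k .
\end{equation}
Indeed, the diagonal blocks of $\Sigma$ contribute $\|e_k\|^2-\|e_k\|_P^2-\mu\|\omega_k\|^2-\|e_{k+1}\|_P^2$. Since $R^\top=PL$, the other terms add up to $2e_{k+1}^\top P$ times the right-hand side of~\eqref{eq:err}, that is, to $2\|e_{k+1}\|_P^2$.

The theorems below are numbered as in~\cite{Mohite}. They apply to every feasible point, and hence to any point that minimizes $\mu$. The first is~\cite[Theorem~1]{Mohite} with hypothesis~\eqref{eq:sign} added.

\begin{theorem}\label{thm:1}
Suppose that $P>0$, $R$, $\mu>0$ and admissible multipliers $\bZ,\bS$ satisfy
\begin{equation}\label{eq:L1}
\Omega_1\triangleq\begin{bmatrix}
\Sigma&\bU^\top&(\bZ\bar\bV)^\top&\bM^\top&(\bS\bar\bN)^\top\\
\star&-\bZ&\Oo&\Oo&\Oo\\
\star&\star&-\bZ&\Oo&\Oo\\
\star&\star&\star&-\bS&\Oo\\
\star&\star&\star&\star&-\bS
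\end{bmatrix}\le0 .
\end{equation}
Suppose also that, for all $i\ne i'$ and all $j,j'$,
\begin{equation}\label{eq:sign}
\begin{aligned}
F_i^\top Z_{ij,i'j'}F_{i'}+F_{i'}^\top Z_{ij,i'j'}F_i&\ge0,\\
G_i^\top S_{ij,i'j'}G_{i'}+G_{i'}^\top S_{ij,i'j'}G_i&\ge0 .
\end{aligned}
\end{equation}
Then $L=P^{-1}R^\top$ makes~\eqref{eq:err} $\mathcal H_\infty$ asymptotically stable. Condition~\eqref{eq:sign} holds automatically if each of the families $(F_i)$ and $(G_i)$ is aligned.
\end{theorem}

\begin{proof}
Put $\bar v=\bar\bV\xi$, $\bar w=\bar\bN\xi$ and $\zeta=\col(\xi,v,\bar v,w,\bar w)$. By~\eqref{eq:key},
\begin{equation}\label{eq:defect}
0\ge\zeta^\top\Omega_1\zeta=\mathcal W_k+\big(\|\bar v\|_{\bZ}^2-\|v\|_{\bZ}^2\big)+\big(\|\bar w\|_{\bS}^2-\|w\|_{\bS}^2\big).
\end{equation}
The expression
\[
\|v\|_{\bZ}^2=\sum_{i,j,i',j'}f_{ij}f_{i'j'}\,(F_ie_k)^\top Z_{ij,i'j'}(F_{i'}e_k)
\]
is a polynomial in the slopes with nonnegative coefficients, by admissibility for $i=i'$ and by~\eqref{eq:sign} for $i\ne i'$. Hence $\|v\|_{\bZ}^2\le\|\bar v\|_{\bZ}^2$. Likewise $\|w\|_{\bS}^2\le\|\bar w\|_{\bS}^2$, so $\mathcal W_k\le0$.

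If $F_i=\lambda_iF_0$ with $\lambda_i\ge0$, the first matrix in~\eqref{eq:sign} is $2\lambda_i\lambda_{i'}F_0^\top Z_{ij,i'j'}F_0\ge0$. The same applies to the $G_i$.
\end{proof}

The second theorem contains~\cite[Theorem~2]{Mohite}, which assumes in addition that the LMI is strict and that the multipliers are admissible.

\begin{theorem}\label{thm:2}
Suppose that $P>0$, $R$, $\mu>0$ and symmetric matrices $\bZ,\bS$ satisfy
\begin{equation}\label{eq:L2}
\Omega_2\triangleq\begin{bmatrix}
\Sigma&(\bU+\bZ\bV)^\top&(\bM+\bS\bN)^\top\\
\star&-2\bZ&\Oo\\
\star&\star&-2\bS
\end{bmatrix}\le0
\end{equation}
at every vertex of the box~\eqref{eq:box}. Then $L=P^{-1}R^\top$ makes~\eqref{eq:err} $\mathcal H_\infty$ asymptotically stable.
\end{theorem}

\begin{proof}
Since $\Omega_2$ is affine in the slopes, \eqref{eq:L2} holds on the whole box. Take $\zeta=\col(\xi,v,w)$. The multipliers cancel, and~\eqref{eq:key} gives
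\begin{align*}
0\ge\zeta^\top\Omega_2\zeta
&=\xi^\top\Sigma\xi+2v^\top(\bU\xi+\bZ v)-2v^\top\bZ v\\
&\qquad+2w^\top(\bM\xi+\bS w)-2w^\top\bS w=\mathcal W_k .\qedhere
\end{align*}
\end{proof}

\begin{remark}
The cancellation explains why the longer route is unnecessary. For $\bZ>0$, the variant of Young's inequality used in~\cite{Mohite} adds the square $\|\bU\xi-\bZ v\|^2_{(2\bZ)^{-1}}$ to the left side of~\eqref{eq:key}. Passing from the Schur complement back to $\zeta^\top\Omega_2\zeta$ subtracts the same square.
\end{remark}

\section{Comments related to the two conditions}\label{sec:com}

We record some special cases and then determine when~\eqref{eq:sign} may be dropped.

\subsection{Case of linear outputs or zero disturbance}

For linear outputs, delete $\bM$, $\bN$, $\bS$ and $w$ from Section~\ref{sec:main}. This proves~\cite[Corollary~2]{Mohite} in full, and~\cite[Corollary~1]{Mohite} under the first line of~\eqref{eq:sign}.

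For $\omega=0$, the convergence in both theorems is exponential. Indeed, the first diagonal block of either LMI gives $P\ge\I$, and~\eqref{eq:W} gives $\|e_{k+1}\|_P^2\le(1-1/\lambda_{\max}(P))\|e_k\|_P^2$.

\subsection{Case of argument matrices that are not aligned}

Condition~\eqref{eq:sign} is linear in $\bZ$ and $\bS$, so it can be appended to the design problem. It holds, for instance, when the blocks with $i\ne i'$ vanish. The next result shows that, for positive slope bounds, the aligned case is the only one in which~\eqref{eq:L1} alone guarantees stability for all systems.

\begin{proposition}\label{prop:sharp}
Fix the matrices $F_i,G_i$ and positive bounds $f_{b_{ij}},g_{b_{ij}}$. Suppose that $(F_i)$ or $(G_i)$ is not aligned. Then there is a system~\eqref{eq:sys} with these data, and a solution of~\eqref{eq:L1} with $P>0$, $\mu>0$ and admissible multipliers, such that the gain $L=P^{-1}R^\top$ gives an unbounded error trajectory for $\omega=0$.
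\end{proposition}

\begin{proof}
Assume first that $(F_i)$ is not aligned.

\emph{Step 1: there are $\eta$ and $z$ such that the numbers $\eta^\top F_iz$ take both signs.}
Suppose not. Choose $i_0$ and $\eta_0$ with $\eta_0^\top F_{i_0}\ne0$. If two linear forms $\ell\ne0$ and $\ell'$ have an everywhere nonnegative product, then $\ell'$ is a nonnegative multiple of $\ell$. Applied in the variable $z$, this gives $\eta_0^\top F_i=\lambda_i\eta_0^\top F_{i_0}$ with $\lambda_i\ge0$. Applied in the variable $\eta$, it shows that $F_iz$ is a multiple of $F_{i_0}z$ whenever $\eta_0^\top F_{i_0}z\ne0$. Pairing with $\eta_0$ identifies the factor as $\lambda_i$. Such $z$ are dense, so $F_i=\lambda_iF_{i_0}$ for all $i$, a contradiction.

Fix $z$ as in Step~1 and put $a=\col(f_{b_{ij}}F_iz)$.

\emph{Step 2: $a^\perp$ is spanned by those of its vectors that have the form $c\otimes\eta=\col(c_{ij}\eta)$ with all $c_{ij}\ge0$.}
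Let $b=\col(b_{ij})$ be orthogonal to all these vectors. Write $T_b$ for the matrix with rows $b_{ij}^\top$, so that $(c\otimes\eta)^\top b=c^\top T_b\eta$, and define $T_a$ likewise. If $T_a\eta=0$, every nonnegative $c$ is allowed, so $T_b\eta=0$.

If $T_a\eta$ has entries of both signs, the hyperplane $(T_a\eta)^\perp$ contains a vector with positive entries. It is therefore spanned by its nonnegative vectors, and $T_b\eta$ is a multiple of $T_a\eta$. By Step~1 this happens on a nonempty open set of $\eta$. The $2\times2$ minors of $[\,T_a\eta\ \ T_b\eta\,]$ are polynomials in $\eta$, so they vanish identically.

Thus $T_a\eta\mapsto T_b\eta$ is a well-defined linear map on the range of $T_a$ for which every nonzero vector is an eigenvector. Such a map is scalar. Hence $b\in\R a$, which proves the claim.

\emph{Step 3: the system.}
Take a basis $t_1,t_2,\dots$ of $a^\perp$ of the form given by Step~2, and put
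\[
\bZ=\I+\tau\sum_lt_lt_l^\top,\qquad\tau>0 .
\]
This multiplier is admissible, $\bZ a=a$, and $\bZ^{-1}\to0$ on $a^\perp$ as $\tau\to\infty$.

At least two of the vectors $F_iz$ are nonzero. Choose $\gamma\in\R^m\setminus\{0\}$, supported on two such indices, so that $d=\col(\mathcal H_{ij}^\top\gamma)$ satisfies the single linear equation $d^\top a=0$. After rescaling $\gamma$, there is a pair $(i_*,j_*)$ with $\gamma_{i_*}f_{b_{i_*j_*}}(F_{i_*}z)_{j_*}=2$.

Let $f_{i_*}(\theta)=f_{b_{i_*j_*}}\theta_{j_*}$, and let all other components of $f$ and $g$ vanish. Take $G=z\gamma^\top$, and let $A,B_1,B_2,C,D,E,F$ and $R$ be zero. Then $e_k=2^kz$ is an error trajectory.

\emph{Step 4: feasibility.}
Put $\bS=\I$ and $\mu=1$. Let $P$ be $\I$ plus the leading $n\times n$ block of $\bar\bV^\top\bZ\bar\bV+\bar\bN^\top\bS\bar\bN$. The Schur complement of $\Omega_1$ with respect to its four multiplier blocks is
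\[
\text{block-diag}\big(\Oo,\ -\I,\ -P+(d^\top\bZ^{-1}d)\,Pzz^\top P\big).
\]
By Cauchy--Schwarz, $Pzz^\top P\le(z^\top Pz)P$. The number $z^\top Pz$ does not depend on $\tau$, because $\bZ a=a$, while $d^\top\bZ^{-1}d\to0$. So~\eqref{eq:L1} holds for large $\tau$.

If instead $(G_i)$ is not aligned, exchange the roles of $(f,F_i,\mathcal H_{ij},\bZ)$ and $(g,G_i,\mathcal G_{ij},\bS)$, and take $G=\Oo$, $p=1$, $F=\gamma^\top$ and $R=-z^\top P$. Then $-LF=z\gamma^\top$. Since $C$ and $D$ vanish, $R$ does not enter $\Sigma$, and the computations are unchanged.
\end{proof}

\section{Illustrative example}\label{sec:ex}

The following plant refutes~\cite[Theorem~1 and Corollary~1]{Mohite}, even if the minimum of $\mu$ is required to be attained:
\[
x_{k+1}=h(x_k)+u_k+\omega_k,\qquad y_k=x_k,\qquad h(x)=\tfrac52\max(x,0)+2\max(-x,0).
\]
It has the form~\eqref{eq:sys} with $n=\bar n=1$, $m=2$, $A=B_2=D=F=0$, $B_1=C=E=1$ and $G=[\,1\ \ 1\,]$. The argument matrices are $F_1=1$ and $F_2=-1$, and the slope bounds are $\frac52$ and $2$. There is no output nonlinearity, so we take $\bM=\bar\bN=\Oo$ and $\bS=1$.

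Put $a=\col(\frac52,-2)$, $d=\col(1,1)$, $\alpha=a^\top\bZ a$ and $\beta=d^\top\bZ^{-1}d$. By a Schur complement, \eqref{eq:L1} is equivalent to
\begin{equation}\label{eq:ex}
\begin{bmatrix}1-P+\alpha&0&-R\\0&-\mu&P\\-R&P&-P+\beta P^2\end{bmatrix}\le0 .
\end{equation}
Choose
\[
\bZ=\begin{bmatrix}20&24\\24&29\end{bmatrix},\qquad P=2,\qquad R=0,\qquad\mu=4 .
\]
The matrix $\bZ$ has positive entries and determinant $4$, so it is admissible. From $\bZ a=2d$ and $a^\top d=\frac12$ we get $\alpha=1$ and $\beta=\frac14$. The quadratic form of~\eqref{eq:ex} is then $-(2\xi_2-\xi_3)^2$, so this point is feasible.

It is also optimal. Every feasible point has $P\ge1+\alpha$ and $\mu(P-\beta P^2)\ge P^2$, and Cauchy--Schwarz gives $\alpha\beta\ge(a^\top d)^2=\frac14$. Therefore
\[
\frac1\mu\le\frac1P-\beta\le\frac1{1+\alpha}-\frac1{4\alpha}\le\frac14,
\]
where the last inequality is equivalent to $4\alpha\le(1+\alpha)^2$.

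The resulting gain is $L=0$. With $u=\omega=0$, $x_0=1$ and $\hat x_0=0$, the error is $e_k=(5/2)^k$. In fact no gain works for all inputs. A constant input holds the undisturbed plant at $x=1$ or at $x=-1$. Small errors are then multiplied at each step by $\frac52-L$ or by $-2-L$, respectively, and one of these numbers has modulus at least $\frac94$.

The step that fails in~\cite{Mohite} is inequality~(48) there, which asserts that $\bV^\top\bZ\bV\le\bar\bV^\top\bZ\bar\bV$. In this example the slopes $(\frac52,0)$ give $\|v\|_{\bZ}^2=125e_k^2$, whereas $\|\bar v\|_{\bZ}^2=e_k^2$. The blocks of $\bZ$ are nonnegative, but their products with $F_1$ and $F_2$ need not be. A related warning about full-block multipliers in integral quadratic constraints appears in~\cite[Remark~4]{BB}.

\section{Conclusion}\label{sec:con}

The LPV condition of~\cite{Mohite}, evaluated at one vector, is the dissipation inequality for the estimation error. This proves that theorem in full. For the single-LMI condition, the same method leaves the two extra terms in~\eqref{eq:defect}. They can be negative, and the original statement is false. They are nonnegative under the linear condition~\eqref{eq:sign}, and in particular for aligned argument matrices, where the original statement holds unchanged.

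\end{document}
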